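# The Exact Price of MLE: Worst-Case Excess Risk for Evaluation Aggregation Under Levels of Expertise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Labels and reviews are often aggregated by maximizing the Dawid–Skene likelihood jointly over the answers and the evaluators' accuracies. Rastogi, Stelmakh, Shah and Balakrishnan proved that this maximum likelihood estimator (MLE) is asymptotically inadmissible for one expert and two non-experts, where it loses an unspecified constant in risk. We determine how large the loss can be. We consider binary questions, a fixed panel of independent non-adversarial evaluators, and any number of ordered expertise levels, with the number of questions tending to infinity. The supremum over all such panels of the MLE's excess risk over the oracle is an explicit constant $\Gamma^*=0.3451\ldots$, and the supremum over panels of size $n$ is $\Gamma^*-\Theta(n^{-1/2})$. The constant is approached by panels with one expert and many non-experts, on which the accuracy of the MLE tends to 50% while that of majority vote tends to 84.5%. For one expert and two non-experts, the exact worst case is $1/(6\sqrt3)$.**

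***Index Terms*—MLE, admissibility, excess risk, crowdsourcing**

## I. Introduction

In peer review and crowdlabeling, several people evaluate each item, and the organizer often knows which of them are more expert. A standard way of combining their evaluations is to fit the Dawid–Skene model [3], with one accuracy parameter for each level of expertise [11]. The joint MLE fits these parameters and the unknown answers simultaneously.

The number of unknowns then grows with the data, as in the problems of Neyman and Scott [9]. Bryant and Williamson [2] showed that joint maximization over labels and parameters gives asymptotically biased parameter estimates in mixture models. The work closest to ours is that of Rastogi et al. [12], who showed that the estimated answers suffer too. For one expert and two non-experts, they constructed a plug-in estimator that is asymptotically never worse than the MLE and is sometimes better by a constant $c>0$. Their simulations with up to five non-experts suggest that the effect persists in larger panels.

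Other work explains what good aggregation can achieve. With known accuracies the best rule is a weighted majority [10], whose error was bounded by Berend and Kontorovich [1]. Gao and Zhou [5] proved that, in large crowds, a projected EM algorithm for the *marginal* likelihood attains the optimal error exponent up to a constant factor. These results do not say how much the joint MLE can lose.

We ask how large the constant $c$ of [12] can be made by choosing the panel. Our main contribution is the exact answer,
$$\Gamma^*=\Phi(\mu_0)-\tfrac12=0.3451\ldots,\qquad\text{where }\ \mathbb E|Z+\mu_0|=\sqrt{2\log2}.$$
Here $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$.

The equation for $\mu_0$ comes from a competition between two fits. Copying the expert makes the expert look perfect, which earns $\log 2$ in log-likelihood per question however poor the expert is. Following a crowd of weak evaluators with total signal $\mu$ earns about $\frac12(\mathbb E|Z+\mu|)^2$. For $\mu<\mu_0$ the MLE therefore discards the crowd. We first turn this observation into an example. We then prove that no choice of panel size, levels or accuracies does worse, which is the harder part.

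## II. Problem Setup

There are $m$ questions with correct answers $x_i^*\in\{-1,1\}$. A *panel* consists of $n$ evaluators, listed in order of decreasing expertise and divided into consecutive, known levels. Evaluator $j$ reports $y_{ij}=x_i^*\xi_{ij}$ on question $i$. The signs $\xi_{ij}$ are independent with mean $\theta_j$, so evaluator $j$ is correct with probability $p_j^*=(1+\theta_j)/2$. The unknown vector $\theta$ lies in
$$\Theta=\{\theta:\ 1\ge\theta_1\ge\dots\ge\theta_n\ge0,\ \theta\text{ is constant on each level}\}.$$
We write $k$L1H for the two-level panel with $k$ non-experts and one expert. The setting of [12] is 2L1H. We let $\xi$ denote a generic row of signs and $\|\cdot\|$ the Euclidean norm.

**Maximum likelihood estimator (MLE):** The MLE is any global maximizer
$$(\widehat x_{\rm MLE},\widehat\theta)\in\arg\max_{x\in\{-1,1\}^m,\ \vartheta\in\Theta}\ \sum_{i,j}\log(1+\vartheta_jx_iy_{ij}).$$
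If both answers to a question are equally likely under $\widehat\theta$, a fair coin decides. When the top level is a single evaluator, one may instead break ties in favour of that evaluator, as in [12]. Our results hold under either convention.

**Evaluation metric:** The risk $R_m(\widehat x)$ is the expected fraction of incorrect answers. The *oracle* knows $\theta$ and outputs the sign of $\langle a,y_i\rangle$, where $a_j=\operatorname{artanh}\theta_j$. Its risk is $R^*=(1-\rho^*)/2$, where $\rho^*$ is the total variation distance between the laws of $\xi$ and $-\xi$. No estimator has risk below $R^*$ on average over $x^*$. We study
$$\Gamma(\theta)=\limsup_{m\to\infty}\ \max_{x^*}R_m(\widehat x_{\rm MLE})-R^*.$$

**Constants:** Put $M(\mu)=\mathbb E|Z+\mu|$ and $r(\mu)=M'(\mu)=2\Phi(\mu)-1$. Then $\mu_0=1.01570\ldots$, and we set
$$M_0=\sqrt{2\log2},\qquad \delta=M_0-1=0.17741\ldots,$$
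$$r_0=r(\mu_0)=2\Gamma^*=0.69022\ldots,\qquad \kappa=\frac{r_0}{2\phi(\mu_0)}=1.4490\ldots$$
Let $h$ be the binary entropy in nats, and let
$$\psi(x)=\log2-h\Big(\frac{1-x}2\Big)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$

## III. Main Result

We first describe the MLE when there are many questions. We then state and prove matching negative and positive results.

### A. The rule selected by the MLE

Let $\mathcal W$ be the set of nonnegative multiples of vectors in $\Theta$. Let $\mathcal F$ be the finite set of *rules* $f(y)=\operatorname{sgn}\langle w,y\rangle$ with $w\in\mathcal W$, where the value $0$ stands for a coin toss. For $f\in\mathcal F$ define
$$\rho(f)=\mathbb Ef(\xi),\qquad c_j(f)=\mathbb E[f(\xi)\xi_j],\qquad J(f)=\sum_j\psi(c_j(f)).$$
The risk of $f$ is $(1-\rho(f))/2$. Write $J^*=\max_{\mathcal F}J$ and $\sigma_j=\sqrt{1-\theta_j^2}$.

**Lemma 1.**

*(i) For every $f\in\mathcal F$ we have $c(f)\in\Theta$ and $\theta_1c_1\le\rho$. Moreover, $c_j=\rho\theta_j+\sigma_ju_j$ with $u_j\ge0$ and $\|u\|^2\le1-\rho^2$.*

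*(ii) The MLE applies a single rule $\widehat f\in\mathcal F$ to all questions. Uniformly in $x^*$, the probability that $J(\widehat f)=J^*$ tends to one, and $R_m(\widehat x_{\rm MLE})=\mathbb E[1-\rho(\widehat f)]/2+o(1)$.*

*(iii) We have $J^*\ge\sum_j\psi(\theta_j)$, and for every nonzero $w\in\mathcal W$,*
$$J^*\ge\mathbb E|\langle w,\xi\rangle|-\sum_j\log\cosh w_j,\qquad \sqrt{2J^*}\ge\frac{\mathbb E|\langle w,\xi\rangle|}{\|w\|}.$$

*Proof.* (i) As a function of $\theta$, write $\rho=A_j+\theta_jI_j$, where $A_j$ and $I_j$ do not involve $\theta_j$. Since $f$ is odd and nondecreasing, $\rho$ vanishes at $\theta=0$ and is nondecreasing in each coordinate. Hence $A_j,I_j\ge0$. Also
$$c_j=\theta_jA_j+I_j=\rho\theta_j+\sigma_j^2I_j.$$
This gives $c_j\ge0$ and $\theta_jc_j\le\rho$. When $\sigma_j>0$, the number $u_j=\sigma_jI_j$ is the coefficient of $f$ on $(\xi_j-\theta_j)/\sigma_j$. Bessel's inequality gives the bound on $\|u\|$.

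By symmetry, $c$ is constant on levels. For $j<k$, put $t=w_j-w_k\ge0$ and $T=\sum_{l\ne j,k}w_l\xi_l$. Then
$$\tfrac12(c_j-c_k)=\mathbb P(\xi_j>\xi_k)\,\mathbb E\operatorname{sgn}(T+t)-\mathbb P(\xi_j<\xi_k)\,\mathbb E\operatorname{sgn}(T-t).$$
The first probability is at least the second. The first expectation is nonnegative and at least the second. So $c_j\ge c_k$.

(ii) If $\widehat\theta_1<1$, the MLE uses the weights $w=\operatorname{artanh}\widehat\theta$. Breaking ties in favour of a single top evaluator amounts to increasing $w_1$ slightly. If $\widehat\theta_1=1$, the MLE agrees on every question with all $j$ such that $\widehat\theta_j=1$, and we take $w$ to be the indicator of this set.

Put $\widehat c_j(f)=m^{-1}\sum_if(\xi_i)\xi_{ij}$. Since $f$ is odd, the log-likelihood per question of its answers, averaged over coin tosses, is
$$L(f,\vartheta)=\sum_j\Big[\tfrac{1+\widehat c_j(f)}2\log(1+\vartheta_j)+\tfrac{1-\widehat c_j(f)}2\log(1-\vartheta_j)\Big].$$
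For every $f\in\mathcal F$ and $t\in(0,1)$, optimality and (i) give
$$\sum_j\psi(\widehat c_j(\widehat f))\ \ge\ L(\widehat f,\widehat\theta)\ \ge\ L(f,(1-t)c(f)).$$
Apply the law of large numbers over the finite set $\mathcal F$, and then let $t\downarrow0$. This proves the first claim. The second follows from the same law applied to $m^{-1}\sum_if(\xi_i)$. The distribution of these averages does not depend on $x^*$.

(iii) Take $f=\operatorname{sgn}\langle w,\cdot\rangle$, so that $\langle w,c\rangle=\mathbb E|\langle w,\xi\rangle|$. The displayed bounds follow from $\psi(x)\ge tx-\log\cosh t$ and from $\psi(x)\ge x^2/2$, respectively. Finally, take $w=\operatorname{artanh}((1-t)\theta)$ in the first bound, use $\mathbb E|\langle w,\xi\rangle|\ge\langle w,\theta\rangle$, and let $t\downarrow0$. ∎

### B. Worst-case excess risk of the MLE

*a) Negative result:* One expert is enough to make the MLE nearly useless on a panel that is informative.

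**Theorem 1.** *There are universal constants $C$ and $n_0$ with the following property. For every $n\ge n_0$, the panel $(n-1)$L1H has a nonempty open set of accuracies $\frac12<p_L^*<p_H^*<1$ on which the MLE copies the expert on every question, with probability tending to one as $m\to\infty$. On this set, for every $x^*$,*
$$\lim_{m\to\infty}R_m(\widehat x_{\rm MLE})\ge\frac12-\frac C{\sqrt n},\qquad R_m(\text{majority vote})\le\Phi(-\mu_0)+\frac C{\sqrt n}.$$

Here $\Phi(-\mu_0)=0.1548\ldots$. Majority vote uses neither the expertise levels nor any estimate of the accuracies.

*b) Positive result:* This example cannot be improved.

**Theorem 2.** *For every panel of $n$ evaluators, with any number of levels of any sizes, and for every $\theta\in\Theta$,*
$$\Gamma(\theta)\le\Gamma^*-\frac{10^{-4}}{\sqrt n}.$$

Together, the theorems show that the supremum of $\Gamma$ over panels of size $n$ is $\Gamma^*-\Theta(n^{-1/2})$. The supremum over all panels is exactly $\Gamma^*$, and it is not attained.

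**Remark 1.** The proof also describes the nearly worst panels. Suppose that $\Gamma(\theta)\ge\Gamma^*-t$ with $t<10^{-4}$. Then (12) below shows that every evaluator has accuracy $\frac12+O(t)$. It also shows that some maximizer of $J$ follows evaluator 1 with probability $1-O(t)$.

### C. Proofs of Theorem 1 and Theorem 2

We use the elementary bounds
$$x^2/2\le\psi(x)\le x^2\log2,\qquad\sqrt{2\psi(x)}\le x+\delta x^3\qquad(0\le x\le1),\tag{1}$$
$$\psi(x)\le\tfrac12x^2(1+0.23x^2)\qquad(0\le x\le0.775).\tag{2}$$
The first pair follows from the power series and $\psi(1)=\log 2$. The series also gives
$$2\psi(x)\le x^2+\tfrac16x^4+(2\log2-\tfrac76)x^6=(x+\delta x^3)^2-(2\delta-\tfrac16)(x^4-x^6),$$
which proves the rest of (1). For (2), the ratio $(2\psi(x)-x^2)/x^4$ is increasing and is below $0.229$ at $0.775$.

#### a) Negative result

Let $N=n-1$. We first give all evaluators the same parameter $\theta=\mu/\sqrt N$, with $\mu\in[1,\mu_0]$ to be chosen. We show that the rule $f_H(y)=y_1$ is the unique maximizer of $J$.

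The zero rule has $J=0<J(f_H)$. Fix any nonzero $f\ne f_H$ in $\mathcal F$, and set
$$T=N^{-1/2}\sum_{j\ge2}\xi_j,\qquad V=\frac{1-f(\xi)\xi_1}2,\qquad p=\mathbb EV\in(0,\tfrac12].$$
We have $0\le V\le1$, and $V=0$ unless $\xi_1T<0$. Therefore
$$\sqrt N\,c_2=\theta\mu+2\,\mathbb E[V|T|],\qquad J(f)-J(f_H)=N\big(\psi(c_2)-\psi(\theta^2)\big)-h(p).\tag{3}$$
Also $\mathbb ET^2\le1+\mu^2\le2.032$, so $c_2=O(N^{-1/2})$.

*Step 1: rules that rarely overrule the expert.* Suppose that $p<e^{-13}$, and put $x=c_2-\theta^2\ge0$. Since $|T|\le\sqrt N$, we have $x\le2p$. By Cauchy–Schwarz, $Nx^2\le4p(1+\mu^2)$. As $\psi'(t)\le2t$ on $[0,\frac12]$, for large $N$ we obtain
$$N\big(\psi(c_2)-\psi(\theta^2)\big)\le N(2\theta^2x+x^2)\le13p<h(p).$$
Thus $J(f)<J(f_H)$.

*Step 2: a Gaussian inequality.* Let $X=|Z+\mu|$, and let $v$ be any $[0,1]$-valued random variable with mean $q\ge e^{-13}$. We claim that, for a universal $\gamma>0$,
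$$\mathbb E[vX]\le\sqrt{2h(q/2)}-\min\{\gamma,\ 0.68(\mu_0-\mu)\}.\tag{4}$$

If $q\le0.6$, Cauchy–Schwarz gives $\mathbb E[vX]\le\sqrt{2.032q}$. Concavity gives $2h(q/2)\ge q\,h(0.3)/0.3\ge2.036q$, and (4) follows.

If $q>0.6$, put $z=1-q<0.4$. The density of $X$ is at most $0.8$, so $\mathbb E[(1-v)X]\ge0.625z^2$. Since $M'\ge r(1)>0.68$ on $[1,\mu_0]$,
$$\mathbb E[vX]\le M_0-0.625z^2-0.68(\mu_0-\mu).$$
Now (4) follows from
$$(M_0-0.625z^2)^2\le2\log2-1.4z^2\le2\log2-2\psi(z)=2h(q/2).$$

*Step 3: all other rules.* Suppose that $p\ge e^{-13}$, and take $v=2\,\mathbb E[V\mid T]/(1+\theta)$. This lies in $[0,1]$, because $\mathbb P(\xi_1T<0\mid T)\le(1+\theta)/2$. Its mean $q$ lies in $[p,2p]$.

For independent centered variables of total variance one, the Wasserstein-1 distance from their sum to $Z$ is at most the sum of their third absolute moments [6]. Hence we can couple $T$ and $Z$ so that $\mathbb E|T-Z-\mu|=O(N^{-1/2})$. By (1) and (3),
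$$\sqrt{2N\psi(c_2)}\le\mathbb E[vX]+C_1/\sqrt N$$
for a universal constant $C_1>0$. Choose $\mu=\mu_0-2C_1/\sqrt N$. For large $N$, (4) gives $N\psi(c_2)<h(q/2)\le h(p)$. Again $J(f)<J(f_H)$.

By Lemma 1(ii), the MLE selects $f_H$ with probability tending to one, and its risk tends to $(1-\theta)/2$. By the Berry–Esseen theorem, majority vote has risk $\Phi(-\mu_0)+O(n^{-1/2})$. Finally, $\mathcal F$ is finite, and $J$ and the risk of each rule are continuous in the accuracies. The conclusions therefore persist in a neighbourhood, which contains an open set with $p_L^*<p_H^*$. ∎

#### b) Positive result

We bound $J^*$ from above using the accuracy of a maximizer, and from below using the accuracy of the oracle. The lower bounds rest on an identity that combines the oracle's margin with its error.

Suppose that $\theta_1<1$, and let $\varepsilon_j$ be independent uniform signs. Put
$$\mu=\|a\|,\qquad \Lambda=\langle a,\xi\rangle,\qquad S=\langle a,\varepsilon\rangle,\qquad B=\prod_j\operatorname{sech}a_j\ge e^{-\mu^2/2},$$
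and let $g_\eta(x)=(\eta+|x|)e^{-|x|}$. Since $\mathbb P(\xi=y)=2^{-n}Be^{\langle a,y\rangle}$, symmetry of $S$ gives
$$\mathbb E(|\Lambda|-\Lambda)=B\,\mathbb E\big[|S|e^{-|S|}\big],\qquad 1-\rho^*=B\,\mathbb Ee^{-|S|}.$$
Consequently,
$$\mathbb E|\Lambda|+\eta(1-\rho^*)=\langle a,\theta\rangle+B\,\mathbb Eg_\eta(S).\tag{5}$$
The same computation with $\mu Z+\mu^2$ in place of $\Lambda$ gives
$$\mu M(\mu)+\eta(1-r(\mu))=\mu^2+e^{-\mu^2/2}\,\mathbb Eg_\eta(\mu Z).\tag{6}$$

To compare these, we use an inequality of König, Schütt and Tomczak-Jaegermann [7]: for every $a\in\mathbb R^n$,
$$\Big|\mathbb E|\langle a,\varepsilon\rangle|-\sqrt{2/\pi}\,\|a\|\Big|\le\big(1-\sqrt{2/\pi}\big)\max_j|a_j|.\tag{7}$$
It was used in [4], [13] to separate dictatorships from other Boolean functions. We combine it with Lindeberg's replacement argument, whose constant for signs is known [8] and is rederived here.

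**Lemma 2.** *For $1\le\eta\le2.66$,*
$$\mathbb Eg_\eta(S)\ge\mathbb Eg_\eta(\mu Z)-a_1\big[0.1(3-\eta)\mu^2+0.2022(\eta-1)\big].$$

*Proof.* The function $\widetilde g(x)=g_\eta(x)+(\eta-1)|x|$ has continuous second derivative $(\eta-2+|x|)e^{-|x|}$. This derivative has Lipschitz constant $\max\{3-\eta,e^{\eta-4}\}=3-\eta$.

If $v''$ is $K$-Lipschitz, Taylor's formula with integral remainder gives
$$|\mathbb Ev(Z)-\mathbb Ev(\varepsilon_1)|\le K\int_0^\infty|Q(t)|\,dt,\qquad Q(t)=\mathbb E(Z-t)_+^2-\mathbb E(\varepsilon_1-t)_+^2.$$
We have $Q(0)=0$ and $Q>0$ on $[1,\infty)$. On $[0,1]$, the derivative $Q'(t)=1-t-2\mathbb E(Z-t)_+$ is concave and starts positive. Hence $Q\ge0$, and its integral is $(\mathbb E|Z|^3-1)/6<0.1$.

Replacing the signs by Gaussians one at a time therefore changes $\mathbb E\widetilde g(S)$ by at most $0.1(3-\eta)\sum_ja_j^3\le0.1(3-\eta)a_1\mu^2$. Apply (7) to the remaining term $-(\eta-1)|x|$. ∎

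Now fix a maximizer $f$ of $J$, with associated $\rho$ and $c$. Write
$$d=\rho^*-\rho,\qquad s=\theta_1,\qquad\lambda=\|\theta\|.$$
By Lemma 1(ii), it suffices to prove $d\le r_0-2\cdot10^{-4}/\sqrt n$. This holds if $d<0.69$. So assume that $d\ge0.69$, which implies $\rho\le0.31$.

*Step 1: every evaluator is weak.* We show that $s\le0.4$. Suppose otherwise. Lemma 1(i) gives $c_j\le c_1\le\rho/s\le0.775$, so (2) applies to every $c_j$. Put $\tau^2=\sum_j\theta_j^2\sigma_j^2$. Lemma 1(i) also gives
$$\|c\|^2\le1-\rho^2+2\rho\tau\sqrt{1-\rho^2}+\rho^2\lambda^2\le(1+\rho)(1-\rho^2)+\rho\tau^2+\rho^2\lambda^2.\tag{8}$$
The right side is at most $1.185+\sum_jq(\theta_j)$, where
$$q(x)=0.31x^2(1-x^2)+0.0961x^2\le\min\{0.134,\ 0.41x^2\}.$$
If $s>0.72$, then $c_1<0.431$, and (2) gives $J^*\le0.522\|c\|^2$. We distinguish three cases.

*Case A: $s>0.72$, and the top level is a single evaluator.* Put $x=\sum_{j\ge2}\theta_j^2$. The preceding bounds give $J^*\le0.689+0.215x$. But copying evaluator 1 is a rule in $\mathcal F$, so $J^*\ge\log2+s^2x/2\ge0.693+0.259x$. This is a contradiction.

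*Case B: $s>0.82$ and $\theta_2=\theta_1$.* Put $x=\sum_{j\ge3}\theta_j^2$. Now $J^*\le0.759+0.215x$, while Lemma 1(iii) gives $J^*\ge2\psi(0.82)+x/2\ge0.781+x/2$. This is again a contradiction.

*Case C: either $0.4<s\le0.72$, or $0.72<s\le0.82$ and $\theta_2=\theta_1$.* Since $c_1\le2.5\rho$, (2) gives $J^*\le\frac12(1+1.5\rho^2)\|c\|^2$. By (8), $J^*\le U(\rho)$, where
$$U(t)=\tfrac12(1+t)(1+t^2/2)+\tfrac12(1+1.5t^2)(t\tau^2+t^2\lambda^2).$$
This function is convex on $[0,0.31]$. It satisfies $U(0)=\frac12$ and $U(0.31)\le0.687+0.573\sum_jq(\theta_j)$.

For a lower bound, note that $(1+x)e^{-x}\ge Ae^{-x^2/4}$ for $x\ge0$, with $A=2e^{-3/4}$. Indeed, the logarithm of the ratio has derivative $x(x-1)/(2+2x)$ and vanishes at $x=1$. Jensen's inequality gives $\mathbb Eg_1(S)\ge Ae^{-\mu^2/4}$. Define
$$\ell(x)=-\tfrac12\log(1-x^2)+\tfrac14(\operatorname{artanh}x)^2,\qquad F=\sum_j\psi(\theta_j)+A\exp\Big(-\sum_j\ell(\theta_j)\Big).$$
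Use Lemma 1(iii) with $w=a$, identity (5) with $\eta=1$, and $a_j\theta_j-\log\cosh a_j=\psi(\theta_j)$. They give
$$J^*\ge F-1+\rho^*\ge F-0.31+\rho.$$
By convexity of $U$, we reach a contradiction once we show that $F>U(0.31)$ and $F>0.81$.

For every $z>0$, the tangent bound for the exponential gives
$$F\ge z\big(1+\log(A/z)\big)+\sum_j(\psi-z\ell)(\theta_j).\tag{9}$$
The coefficient of $x^{2k}$ in $\ell$ is at least $1/(2k)$. So for $z\ge\frac13$, all coefficients of $\psi-z\ell$ after that of $x^2$ are nonpositive. Thus $(\psi-z\ell)(x)/x^2$ is concave and nonincreasing as a function of $x^2$.

Take $z=0.35$. Since $q(x)/x^2$ is affine in $x^2$, the inequality $\psi-0.35\ell\ge0.573q$ on $[0,0.82]$ needs checking only at the endpoints:

- As $x\to0$, the two sides divided by $x^2$ tend to $0.2375$ and $0.2326\ldots$.
- At $x=0.82$, the two sides are $0.0782\ldots$ and $0.0761\ldots$.

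Therefore (9) gives
$$F\ge0.697+0.573\sum_jq(\theta_j)>U(0.31).$$
If $s\in(0.72,0.82]$ and $\theta_2=\theta_1$, then $q(s)\ge0.127$, and this also gives $F>0.84$.

If $s\le0.72$, take $z=\frac12$. Since $\psi(0.72)>0.288$ and $\ell(0.72)<0.572$, every summand in (9) is nonnegative. Hence $F>0.818$. This completes Case C, and so $s\le0.4$.

*Step 2: an upper bound on $J^*$.* Put $v_j=u_j/\sqrt{1-\rho^2}$, so that $v_j\ge0$ and $\|v\|\le1$. Since $\sigma_j\sqrt{1-\rho^2}\le1-\rho\theta_j$, we have $c_j\le v_j+(1-v_j)\rho\theta_j$. By convexity, $c_j^2\le v_j+\rho^2\theta_j^2$. Using $c_1s\le\rho$, we get
$$\|(c_j^3)_j\|\le c_1(1+\rho^2s\lambda)\le c_1+\rho^3\lambda.$$
By (1) and the triangle inequality,
$$\sqrt{2J^*}\le\|c\|+\delta\|(c_j^3)_j\|\le\sqrt{1-\rho^2}+\rho\lambda+\delta c_1+\delta\rho^3\lambda.$$
Lemma 1(iii) gives $\lambda\le\sqrt{2J^*}$. Hence
$$\lambda\le\frac{1+\delta}{0.69-0.31^3\delta}\le1.72.$$
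It follows that $\delta\rho^3\lambda\le0.1\rho^2$. As $\lambda\le\mu$, we conclude that
$$\sqrt{2J^*}\le M_0-\delta(1-c_1)+\rho\mu-0.4\rho^2.\tag{10}$$

We also record the range of $\mu$. The ratio $(\operatorname{artanh}x-x)/x^3$ is increasing and is below $0.37$ at $x=0.4$. So for all $j$,
$$a_j\le(1+0.37s^2)\theta_j\le1.06\,\theta_j,$$
and $\mu\le1.83$. The Bhattacharyya coefficient between the laws of $\xi$ and $-\xi$ is $B$. Thus $0.69^2\le(\rho^*)^2\le1-B^2\le1-e^{-\mu^2}$, which gives $\mu\ge0.8$.

*Step 3: a lower bound on $J^*$.* Take $\eta=\kappa\mu$, which lies in $[1,2.66]$. For $s\le0.4$,
$$\langle a,\theta\rangle\ge\frac{\mu^2}{1+0.37s^2}\ge(1-0.14s)\mu^2.$$
In (5), replace $B$ by its lower bound $e^{-\mu^2/2}$. Then apply Lemma 2 and (6), and divide by $\mu$. By Lemma 1(iii),
$$\sqrt{2J^*}\ge M(\mu)+\kappa(\rho^*-r(\mu))-0.14s\mu-a_1\big[0.1E_1(\mu)+0.2022E_2(\mu)\big],$$
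where
$$E_1(\mu)=\mu(3-\kappa\mu)e^{-\mu^2/2},\qquad E_2(\mu)=(\kappa-1/\mu)e^{-\mu^2/2}.$$
Both functions are log-concave on $[0.8,1.83]$. The first is decreasing at $0.8$, so $E_1\le E_1(0.8)<1.07$. At $1.18$, the second is below $0.3$ and its logarithmic derivative lies in $(0,0.014)$, so $E_2\le0.303$. Since $a_1\le1.06s$, the last error term is at most $0.18s$.

Define $H(\mu)=M(\mu)-M_0-\kappa(r(\mu)-r_0)$. By the choice of $\kappa$, we have $H(\mu_0)=H'(\mu_0)=0$. Its second derivative is $2\phi(\mu)(1+\kappa\mu)$, which decreases on $[0.8,\infty)$. Hence
$$\frac{H(\mu)}{(\mu-\mu_0)^2}=\int_0^1(1-t)H''\big(\mu_0+t(\mu-\mu_0)\big)\,dt$$
also decreases there. At $\mu=1.83$ this ratio is $0.494\ldots$. Therefore
$$\sqrt{2J^*}\ge M_0+0.49(\mu-\mu_0)^2+\kappa(\rho^*-r_0)-0.14s\mu-0.18s.\tag{11}$$

*Step 4: comparing the bounds.* Put $t=\mu-\mu_0$ and substitute $\rho^*=\rho+d$. Then (10) and (11) give
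$$\kappa(r_0-d)\ge\big[0.49t^2-(\rho+0.14s)t+0.4\rho^2\big]+(\kappa-\mu_0)\rho+\delta(1-c_1)-(0.14\mu_0+0.18)s.$$
Minimizing over $t$, and using $\rho\le0.31$ and $s\le0.4$, the bracket is at least
$$0.4\rho^2-0.511(\rho+0.14s)^2\ge-0.092\rho-0.0041s.$$
Since $\kappa-\mu_0\ge0.433$ and $\rho\ge sc_1=s-s(1-c_1)$, we obtain
$$\kappa(r_0-d)\ge0.341\rho+\delta(1-c_1)-0.327s\ge0.014s+0.04(1-c_1).\tag{12}$$
Finally, $s\ge\lambda/\sqrt n\ge0.8/(1.06\sqrt n)$. Thus $r_0-d\ge0.007/\sqrt n$, which proves Theorem 2. ∎

## IV. One Expert and Two Non-Experts

Lemma 1 also gives the exact worst case in the original setting of [12].

**Theorem 3.** *For the panel 2L1H, the maximum of $\Gamma$ is $1/(6\sqrt3)=0.0962\ldots$. It is attained at $p_L^*=p_H^*=\frac12(1+1/\sqrt3)$.*

*Proof.* We may assume that $\theta_L<1$. The nonzero rules are the expert's rule $f_H$, majority vote $f_M$, and their average. The zero rule never maximizes $J$, and the oracle has the risk of the better of $f_H$ and $f_M$.

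The risk of $f_H$ minus that of $f_M$ is
$$D=\tfrac14\big(2\theta_L-\theta_H(1+\theta_L^2)\big)\le\tfrac14(\theta_L-\theta_L^3)\le\frac1{6\sqrt3}.$$
So the upper bound holds whenever $D\ge0$.

A given non-expert is outvoted with probability $e_L=(1-\theta_L^2)/4$. The expert is outvoted with probability $e_H=(1-2\theta_L\theta_H+\theta_L^2)/4>0$. Hence
$$J(f_H)-J(f_M)=h(e_H)+2h(e_L)-2h(e_L+e_H).$$
If $D<0$, then $e_H\le e_*:=2e_L^2/(1-2e_L)\le\frac14$. The functions $h(x)/x$ and $h(x)/x+\log x$ are decreasing, so
$$\frac{h(e_H)}{e_H}\ge\log\frac1{e_*}+3\log\frac43>\log\frac{2+e_*}{e_*}=2h'(e_L).$$
Concavity of $h$ now gives $J(f_H)>J(f_M)$. Since $J$ is convex in $f$, the rule $f_H$ is the unique maximizer, and $\Gamma=0$.

At $\theta_L=\theta_H=1/\sqrt3$, we have $J(f_H)-J(f_M)=3h(\frac16)-2h(\frac13)>0.07$. The MLE therefore selects $f_H$, and $\Gamma=D=1/(6\sqrt3)$. ∎

## V. Conclusion

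For a fixed panel of non-adversarial evaluators with ordered expertise levels and binary questions, the asymptotic excess risk of the joint MLE is always below $\Gamma^*=0.3451\ldots$, and it can be arbitrarily close to this value. Enlarging the panel thus multiplies the worst loss in the setting of [12] by about 3.6, and no further. These results concern global maximizers of the joint likelihood, not the marginal likelihood or EM. It would be interesting to find the corresponding constants for questions with more than two answers, and for panels whose composition varies between questions.
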